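# Learning weighted votes without noise: a characterization of noise tolerance and an equivalence with noisy parities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which concept classes can be learned efficiently under random classification noise, and show that this question is equivalent to one without noise. Given any class and any family of input distributions, consider *weighted votes* $\mathrm{sign}(w_0+\sum_{j=1}^T w_jc_j(x_j))$, whose members $c_j$ come from the class and read independent inputs. We prove that the class is learnable under classification noise by polynomial-size circuits if and only if its votes are learnable from noise-free examples by polynomial-size circuits. At constant noise rate and accuracy, $T=O(\log^2 n)$ members suffice. For parities the reductions are uniform. They show that learning parity with noise (LPN) is polynomial-time *equivalent* to weakly learning sparse polynomial threshold functions from noise-free uniform examples. We also derive hardness of noise-free learning from LPN for finite automata, parity decision trees and majorities of parities.

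## 1 Introduction

We consider the problem of learning a concept $c:\{0,1\}^n\to\{\pm1\}$ from random examples whose labels are flipped independently with probability $(1-\rho)/2$ [AL88]. Statistically, such noise only multiplies the sample size by about $\rho^{-2}$. Its computational effect appears to be far larger. Parities can be learned from clean examples by Gaussian elimination, yet at constant noise the best known algorithm takes time $2^{O(n/\log n)}$ [BKW03].

We relate this effect to a different way of making a learning problem harder. The labels remain exact, but each label combines several concepts:

$$f(x_1,\dots,x_T)=\mathrm{sign}\Big(w_0+\sum_{j=1}^T w_j\,c_j(x_j)\Big).\tag{1}$$

The inputs $x_1,\dots,x_T$ are independent, and the concepts and weights are unknown. Three lines of work lead to this comparison.

- **Noise-tolerant learnability.** Every statistical query algorithm tolerates classification noise [Kea98]. At constant noise rates, however, some learnable classes have no efficient statistical query algorithm [BKW03]. This leaves the problem of finding a condition that is both necessary and sufficient.

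- **Fourier-based learning.** Parity decision trees and majorities of parities are learnable with membership queries [KM93, Jac97]. Feldman, Gopalan, Khot and Ponnuswami [FGKP09] showed that an algorithm for LPN would find large Fourier coefficients from random examples alone. Their reduction does not tell us whether a learner for such noise-free targets *must* solve LPN.

- **Deterministic forms of noisy problems.** The errors in learning with errors (LWE) can be removed by rounding [BPR12]. This uses a large modulus and does not apply directly to parities.

We therefore pose two questions.

1. Can learnability under classification noise be *characterized* by noise-free learnability?
2. Is there a natural noise-free learning problem that is *equivalent* to LPN?

### 1.1 Our Contributions

Both questions have positive answers, summarized in Table 1.

- In Section 3 we show that a learning problem is efficiently solvable under classification noise exactly when its votes (1) are efficiently learnable without noise. No assumption is placed on the concepts or the input distributions. At this level of generality, learners are polynomial-size circuits.

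- In Section 4 we give uniform reductions for parities. LPN is solvable in time $\mathrm{poly}(n,1/\rho)$ if and only if sparse polynomial threshold functions are weakly learnable from noise-free uniform examples in polynomial time. We also show that the membership queries in [KM93, Jac97] are necessary if LPN is hard at every constant noise rate.

| Noise-free target | Efficiently learnable | Result |
|---|---|---|
| Votes of an arbitrary class | iff the class is learnable under noise | Theorem 1 |
| Sparse polynomial thresholds (weak learning) | iff LPN takes time $\mathrm{poly}(n,1/\rho)$ | Theorem 4 |
| Automata, one-hidden-layer classifiers | only if LPN takes time $\mathrm{poly}(n,1/\rho)$ | Corollary 5 |
| Parity decision trees, majorities of parities | only if LPN is easy at some constant noise rate | Theorem 6 |

*Table 1. The first row concerns circuits. The other rows concern uniform algorithms and uniformly distributed inputs.*

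### 1.2 Related Works

**Hardness of noise-free learning.** Logarithmic juntas are hard to learn under a pair of combinatorial assumptions [ABW10] and, by a recent result of Vardi [Var26], under subexponential LWE. These results give superpolynomial lower bounds for the classes in the last three rows of Table 1. Bounds obtained through logarithmic juntas are at most quasipolynomial, and the assumptions are not known to be necessary. For sparse polynomial thresholds our assumption is necessary, and its subexponential form gives a subexponential bound. Deterministic automata are hard to learn on uniform inputs if suitable local pseudorandom generators exist [DV21]. The classical reduction from LPN concerns probabilistic automata [KMR+94].

**Removing noise.** The work closest to Section 4 is that of Ding, Jain and Komargodski [DJK25], who derandomize LPN recursively to obtain weak pseudorandom functions in $\mathsf{NC}^1$. We also let pseudorandom bits act as the noise for a later stage, but our whole recursion is a single threshold gate over parities. This simple form is what makes a converse possible. The idea that rounding makes sufficiently small noise irrelevant is from [BPR12].

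**Swapping and simulation arguments.** Oko, Song, Suzuki and Wu [OSSW24] prove statistical query lower bounds for additive models by exchanging summands one at a time, while Gaussian label noise smooths each exchange. We use such an exchange, with the summands already replaced supplying the noise. Our relabeling step is a simple rejection kernel [BBH18], and Lemma 2 is a form of the privacy bound for binomial noise [DKM+06]. Lemma 3 combines the passage from distinguishers to predictors [Yao82, KL18] with the boosting argument behind regularity and outcome indistinguishability [TTV09, DKR+21, GHK+23].

## 2 Problem Setting

**Notations.** We set $\mathrm{sign}(0)=1$ and $(z)_+=\max\{z,0\}$. A *label with mean* $u\in[-1,1]$ is a $\{\pm1\}$-valued random variable with expectation $u$. Parities are written $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. We suppress the exponentially small errors that arise when biased coins are simulated by fair ones.

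A *task* is a pair $(c,D)$, where $c:\{0,1\}^n\to\{\pm1\}$ and $D$ is a distribution on $\{0,1\}^n$. A *problem* $\mathcal A=(\mathcal A_n)$ is an arbitrary set of tasks for each $n$. This covers both distribution-free and fixed-distribution learning.

A *learner* receives a training set and a test point and predicts the label of that point. Its *error* is the probability of a wrong prediction, over all randomness, and its *advantage* is $1/2$ minus its error. Guarantees must hold for every task. Fixing the training set and the random bits gives a hypothesis, so Markov's inequality recovers the usual PAC formulation.

**Definition 1 (Noise tolerance).** A *$\rho$-noisy example* is a pair $(x,y)$ with $x\sim D$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\rho\,c(x)$. The problem $\mathcal A$ is *learnable under noise* if randomized circuits of size $\mathrm{poly}(n,1/\rho,1/\varepsilon)$ attain error $\varepsilon$ with respect to $c$ from such examples.

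**Definition 2 (Votes).** A *vote* of $\mathcal A$ is a function (1) with real weights, where $(c_j,D_j)\in\mathcal A_n$ and the input has law $D_1\times\dots\times D_T$. Votes of $\mathcal A$ are *learnable* if randomized circuits of size $\mathrm{poly}(n,T,1/\varepsilon)$ attain error $\varepsilon$ from noise-free examples.

**Remark.** We take $\rho$ to be known. If only a lower bound is known, one tries a fine grid of values and keeps the hypothesis with the fewest disagreements on fresh noisy examples.

## 3 Complexity of Noise-tolerant Learning

**Theorem 1.** *A problem $\mathcal A$ is learnable under noise if and only if votes of $\mathcal A$ are learnable without noise. To learn $\mathcal A$ to error $\varepsilon$ from $\rho$-noisy examples, the vote learner is only used with*
$$T=O\big(\rho^{-2}\varepsilon^{-1}\log^2(n/(\rho\varepsilon))\big).$$

Three points help to interpret the theorem.

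- **The two directions.** From the viewpoint of one member, the others act as label noise. A noise-tolerant learner can therefore recover the members separately. The main content is the converse: an algorithm that exploits the exact labels jointly cannot succeed on any further problems.

- **The role of independence.** If a reduction could correlate the inputs, it could group examples with equal noisy labels and take a majority. Here the inputs must follow the product law, so the reduction must also label points close to the decision boundary.

- **The role of advice.** The noise-tolerant learner uses polynomial advice, consisting essentially of examples from other tasks. The opposite reduction is uniform.

### 3.1 Outline of Theoretical Analysis

Let $k$ be odd and $T=(\lambda+1)k$. Divide $T$ bits into consecutive blocks of length $k$, and halve the weight from each block to the next. We call the resulting halfspace the *ladder*:

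$$g_{\lambda,k}(b)=\mathrm{sign}\Big(\sum_{j=1}^T 2^{\lambda-\lfloor (j-1)/k\rfloor}\,b_j\Big).\tag{2}$$

The last block almost never affects the sign, so it can be replaced by fair coins. These coins blur the contribution of every bit in the preceding block.

**Lemma 2.** *Let $B\sim\mathrm{Bin}(r,1/2)$, $\varphi:\mathbb Z\to[-1,1]$ and $\rho\in(0,1]$. Define $u,a$ by $\mathbb E\,\varphi(B\pm1)=u\pm a$. Then*
$$|a|\le\rho(1-|u|)+4e^{-\rho^2r/32}.$$

A contribution of this size can be reproduced from a noisy label. Let $\bar a$ be $a$ clipped to the interval $[-\rho(1-|u|),\,\rho(1-|u|)]$. Given $y\in\{\pm1\}$,

$$\text{draw a new label with mean }\ u+\bar a\,y/\rho.\tag{3}$$

This mean lies in $[-1,1]$. If $\mathbb E[y\mid x]=\rho\,p(x)$ with $|p|\le1$, the new label has conditional mean $u+\bar a\,p(x)$. It is thus within total variation distance $|a-\bar a|/2$ of a label with mean $u+a\,p(x)$.

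We can now try to replace the next member by a coin. If the vote learner detects the change, then it extracts information from noisy examples of that member. Otherwise we have one more coin and can continue up the ladder. It must detect a change at some point, because the labels are eventually random.

This argument only yields a weak learner. To reach error $\varepsilon$, we replace each member by a randomized predictor trained so that the change goes undetected.

**Lemma 3.** *Let $\Phi$ be a random circuit of size at most $s$ that maps $M$ labeled examples to $\{0,1\}$. For a task $(c,D)$ and $p:\{0,1\}^n\to[-1,1]$, let $F(p)$ be the expectation of $\Phi$ on independent examples with $x\sim D$ and $\mathbb E[y\mid x]=\rho\,p(x)$.*

*For every $\gamma\in(0,1)$ there is a procedure of size $\mathrm{poly}(n,s,M,1/\rho,1/\gamma)$ that takes independent draws of $\Phi$ and $\rho$-noisy examples, and outputs a predictor $p$ with*
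$$\mathbb E\,F(p)\le F(c)+\gamma,\qquad \Pr[\mathrm{sign}\,p(x)\ne c(x)]\le\tfrac12\,\mathbb E[1-|p(x)|]+\gamma .$$
*The expectations and the probability include the randomness of training.*

If $\mathbb E[1-|p(x)|]$ is small, then $\mathrm{sign}\,p$ is accurate and we are done. If it is large, labels drawn with mean $p(x)$ supply enough coins for the next block. The full proof is in Appendix B.

## 4 Lower Bounds from Noisy Parities

In this section inputs are uniformly distributed, and learners are uniform randomized algorithms. LPN is the problem of recovering $I\subseteq[n]$, with probability $2/3$, from $\rho$-noisy examples of $\chi_I$.

### 4.1 Polynomial Threshold Functions

An *$s$-term polynomial threshold function* (PTF) is the sign of a nonzero real linear combination of at most $s$ parities.

**Theorem 4.** *The following statements are equivalent.*

*(a) LPN can be solved in time $\mathrm{poly}(n,1/\rho)$.*

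*(b) $s$-term PTFs on $N$ variables can be learned from noise-free examples with advantage $1/\mathrm{poly}(N,s)$ in time $\mathrm{poly}(N,s)$.*

*(c) Votes of parities can be learned from noise-free examples to error $\varepsilon$ in time $\mathrm{poly}(n,T,1/\varepsilon)$.*

In particular, sparse PTFs are hard even if LPN only becomes hard at noise rate $1/2-1/\mathrm{poly}(n)$. The same reduction has two further consequences.

**Corollary 5.** *(i) Statement (a) holds if deterministic finite automata, or signs of one-hidden-layer ReLU networks, can be learned from noise-free uniform Boolean examples in polynomial time with inverse-polynomial advantage.*

*(ii) Suppose that for some constants $\alpha,\rho\in(0,1)$, LPN cannot be solved in time $2^{o(n^\alpha)}$. Then $s$-term PTFs on $\mathrm{poly}(s)$ variables cannot be learned with running time and inverse advantage $2^{o(\sqrt s)}$.*

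### 4.2 Parity Decision Trees

The weights in (2) have few bits, but they are larger than the learner's sample size. To treat small weights we turn to *parity decision trees*, in which each node queries a parity. A tree with $L$ leaves on $N$ variables has Fourier $\ell_1$ norm at most $L$ [KM93]. It is therefore a majority of $O(NL^2)$ signed parities [BS92].

**Theorem 6.** *Let $C\ge1$. Suppose parity decision trees with at most $L$ leaves on $N$ variables can be learned from noise-free examples in time $(NL)^C$ with advantage $(NL)^{-C}$. Then LPN with noise rate $2^{-t}$ can be solved in polynomial time, for every fixed positive integer $t$ with $2^t\ge(et)^{2C+2}$.*

Hence, if LPN is hard at every constant noise rate, no polynomial-time algorithm weakly learns parity decision trees or majorities of parities from random examples.

### 4.3 Outline of Theoretical Analysis

Both theorems use functions whose value emerges gradually as their input bits are revealed.

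**Definition 3.** A function $g:\{\pm1\}^T\to\{\pm1\}$ is *$(\rho,\delta)$-gradual* if there are functions $u_j:\{\pm1\}^j\to[-1,1]$ of the form
$$u_0=0,\qquad u_j=u_{j-1}+a_j(b_1,\dots,b_{j-1})\,b_j,$$
such that for uniform $b$ and every $j$,
$$\mathbb E\,|u_T-g|\le\delta,\qquad \mathbb E\big(|a_j|-\rho(1-|u_{j-1}|)\big)_+\le\delta .$$
We also require the $u_j$ to be computable in time $\mathrm{poly}(T)$.

**Lemma 7.** *Let $g$ be $(\rho,\delta)$-gradual. Suppose a learner uses $m$ noise-free examples, runs in time $\tau\ge m$, and has advantage $\gamma$ on every target $g(\pm\chi_{I_1}(x_1),\dots,\pm\chi_{I_T}(x_T))$. If $2T(m+1)\delta\le\gamma$, then LPN with parameters $n,\rho$ can be solved in time $\tau\cdot\mathrm{poly}(n,T,1/\gamma)$.*

**Proposition 8.** *(a) If $k\ge32\lambda/\rho^2$, then $g_{\lambda,k}$ is $(\rho,\,(2k+1)2^{-\lambda})$-gradual.*

*(b) For integers $t\ge2$ and $r\ge1$, some decision tree on $rt$ bits with at most $(et)^r$ leaves is $(1-2^{1-t},\,(et)^r2^{-rt})$-gradual.*

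In part (b), increasing $t$ makes $\delta$ smaller than any fixed inverse power of the tree size. This lets the reduction supply more examples than a given polynomial-time learner can request. The proofs are in Appendix C.

## 5 Conclusion and Future Directions

We showed that tolerating classification noise is computationally the same as learning weighted votes from exact labels. For parities, this makes LPN equivalent to weakly learning sparse PTFs without noise.

Several questions remain. We do not know whether advice can be removed from Theorem 1 for arbitrary problems. Theorem 6 is not an equivalence, because its noise rate depends on the learner's exponent. Finally, our trees query parities, so they do not answer the question in [KST24] of basing the hardness of ordinary decision trees on LPN.

## Appendix A. Preliminaries

### A.1 Binomial Smoothing

**Proof of Lemma 2.** If $\rho r<8$, the last term of the bound exceeds $1\ge|a|$. So assume $\rho r\ge8$. Let $\pi$ be the mass function of $B$, and let $\sigma=\mathrm{sign}(u)$. Since $\sum_z(\pi(z-1)-\pi(z+1))=0$,

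$$|a|\le\tfrac12\sum_z(1-\sigma\varphi(z))\,|\pi(z-1)-\pi(z+1)|.\tag{4}$$

We also have
$$1-|u|=\tfrac12\sum_z(1-\sigma\varphi(z))\,(\pi(z-1)+\pi(z+1)).$$

Call $z$ *central* if $|2z-r|\le\rho r/2$. For central $z$, the identity $\frac{\pi(z+1)}{\pi(z-1)}=\frac{(r-z)(r-z+1)}{z(z+1)}$ gives
$$\frac{|\pi(z-1)-\pi(z+1)|}{\pi(z-1)+\pi(z+1)}=\frac{|2z-r|(r+1)}{z^2+(r-z)^2+r}\le\frac{2|2z-r|}{r}\le\rho .$$
The central terms of (4) thus sum to at most $\rho(1-|u|)$. By Hoeffding's inequality and $\rho r/2-2\ge\rho r/4$, the other terms sum to at most
$$2\Pr\big[|2B-r|>\rho r/2-2\big]\le4e^{-\rho^2r/32}.\qquad\blacksquare$$

We apply the lemma to the ladder as follows. Suppose $b_j$ has weight $w$, and $r$ bits of the next block are fair coins, of which $B$ equal $+1$. These bits and $b_j$ together contribute $w(B+b_j)-wr/2$ to the sum in (2). After the other bits are fixed, or averaged independently, the mean of $g_{\lambda,k}$ has the form $\mathbb E\,\varphi(B+b_j)$.

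### A.2 Properties of the Ladder

**Lemma 9.** *Let $g=g_{\lambda,k}$.*

*(i) $g(-b)=-g(b)$.*

*(ii) If the first $T-k$ bits are independent and uniform, they determine $g$ with probability at least $1-(2k+1)2^{-\lambda}$.*

*(iii) $g$ can be computed by reading $b_T,\dots,b_1$ once while storing an integer in $[-2k,2k]$.*

**Proof.** Let $W_\ell=2B_\ell-k$ be the sum of the block with weight $2^\ell$. The total $\sum_\ell2^\ell W_\ell$ is odd and hence nonzero, which proves (i).

For (ii), prescribing the value of $\sum_{\ell\ge1}2^\ell W_\ell$ fixes the parity of $B_1$. Given $B_1$, it fixes the parity of $B_2$, and so on. Each $B_\ell$ has uniform parity, so every value has probability at most $2^{-\lambda}$. The last block can matter only if the value lies in $[-k,k]$.

For (iii), put $z_0=W_0$ and $z_\ell=\lfloor z_{\ell-1}/2\rfloor+W_\ell$. By induction, $z_\ell=\lfloor2^{-\ell}\sum_{i\le\ell}2^iW_i\rfloor$, and all partial sums lie in $[-2k,2k]$. Finally, $g=1$ exactly when $z_\lambda\ge0$. ∎

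## Appendix B. Proof of Theorem 1

### B.1 Training Against a Test

**Proof of Lemma 3.** Given a predictor $p$, define a random function $\psi$ as follows. Draw $\Phi$ and a uniform index $i\in[M]$. Fill the positions before $i$ with examples of label mean $\rho\,p(x)$, and the positions after $i$ with $\rho$-noisy examples of $c$. Both kinds can be generated from noisy examples. Set
$$\psi(x)=\tfrac12\big(\Phi(\dots,(x,+1),\dots)-\Phi(\dots,(x,-1),\dots)\big),$$
where the displayed example is in position $i$.

Write $G(\psi)=\mathbb E_x[\psi(x)(p(x)-c(x))]$. Changing the $M$ labels one at a time gives

$$F(p)-F(c)=M\rho\,\mathbb E_\psi G(\psi).\tag{5}$$

Directly from the definition,

$$G(\mathrm{sign}\,p)=2\Pr_x[\mathrm{sign}\,p(x)\ne c(x)]-\mathbb E_x[1-|p(x)|].\tag{6}$$

On a noisy example, $\psi(x)(p(x)-y/\rho)$ is an unbiased estimate of $G(\psi)$. Its magnitude is at most $2/\rho$ whenever $|\psi|\le1$.

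Let $\theta=\gamma/(3M)$ and start from $p=0$. Repeat the following for at most $\lceil4/\theta^2\rceil+1$ rounds.

1. Form a list containing $\mathrm{sign}\,p$ and $R$ independent copies of $\psi$.
2. Estimate $G$ for each member of the list to accuracy $\theta/4$, using fresh examples.
3. If some member $\psi$ has estimate above $3\theta/4$, replace $p$ by $p-\theta\psi/2$, clipped to $[-1,1]$. Otherwise stop.

Take $R$ and the sample sizes polynomially large. Then, with probability at least $1-\theta$, all estimates are accurate, and the list contains a function with $G>\theta$ in every round in which $\Pr_\psi[G(\psi)>\theta]>\theta$.

Assume this event. Each update has $G(\psi)>\theta/2$, and clipping cannot increase the distance to $c$. Hence $\mathbb E_x(p-c)^2$ drops by at least $\theta G(\psi)-\theta^2/4\ge\theta^2/4$. Its initial value is $1$, so the procedure stops within the allowed rounds.

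At termination $G(\mathrm{sign}\,p)\le\theta$. Also $\mathbb E_\psi G(\psi)\le2\theta$, because $G(\psi)\le1$ always. Substituting into (5) and (6) and adding the failure probability $\theta$ proves both inequalities. The value $p(x)$ is computed by replaying the updates at $x$, with at most two evaluations of a circuit $\Phi$ per update. ∎

### B.2 From Votes to Noise Tolerance

**Parameters.** Fix $n$, $\rho$ and $\varepsilon<1/2$. For a positive integer $\lambda$, let $k$ be the least odd integer with $k\ge64\lambda/(\rho^2\varepsilon)$. Put $T=(\lambda+1)k$ and $g=g_{\lambda,k}$.

Let $\mathcal L$ be the vote learner with error $\varepsilon/(8T)$, and let $M-1$ be its sample size. Since $M$ is polynomially bounded in $n,\lambda,1/\rho,1/\varepsilon$, we can choose $\lambda=O(\log(n/(\rho\varepsilon)))$ so that

$$2^\lambda\ge40\,T^2M/\varepsilon.\tag{7}$$

Set $\gamma=\varepsilon/(8T^2)$. We first fix a finitely supported prior $\Pi$ on $\mathcal A_n$ and construct a learner whose average error over $\Pi$ is at most $\varepsilon$.

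**Hybrid experiments.** A *column* is a sequence of $M$ pairs $(x,b)$. To generate one, draw a task $(c,D)\sim\Pi$, a uniform sign $\sigma$, and $M$ independent inputs from $D$. The bits are then filled in one of two ways.

- In a *real* column, $b=\sigma c(x)$.
- In a *simulated* column, a trainer first produces a predictor $p$ from separate noisy examples of the task. Each entry is then independently marked *blank* with probability $1-|p(x)|$. A blank entry receives a fresh fair coin, and any other entry receives $\sigma\,\mathrm{sign}\,p(x)$. Thus $b$ has conditional mean $\sigma p(x)$.

We construct trainers $\mathcal S_T,\mathcal S_{T-1},\dots$ in this order. In experiment $j$, the $T$ columns are independent. Columns $1,\dots,j$ are real, and each column $i>j$ is simulated using $\mathcal S_i$. Each row gives an example $((x_1,\dots,x_T),\,g(b_1,\dots,b_T))$.

Let $H_j$ be the probability that $\mathcal L$, trained on the first $M-1$ rows, errs on the last row. Let $v_j=\mathbb E[1-|p(x)|]$ be the probability that a given entry is blank under $\mathcal S_j$. Because of the signs $\sigma$, the bits of any single row are uniform on $\{\pm1\}^T$ in every experiment.

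In experiment $T$, the labels come from a vote of $\mathcal A$, with the signs absorbed into the weights. Hence $H_T\le\varepsilon/(8T)$.

**Step 1: the last block.** For $j>T-k$, let $\mathcal S_j$ output $p=0$, so that $v_j=1$. Lemma 9(ii) and a union bound over the rows give

$$H_{T-k}\le H_T+M(2k+1)2^{-\lambda}.\tag{8}$$

**Step 2: one more column.** Let $j\le T-k$, and suppose that $v_i>\varepsilon$ for all $i>j$. We define a random circuit $\Phi_j$ that acts on $M$ examples $(x,y)$.

Draw a uniform sign $\sigma$ and all columns other than $j$ as in experiment $j$. Leave the blank coins untossed in the block that follows the block of $j$. In each row, the mean of $g$ over those coins is $u+a\,b_j$, for numbers $u,a$ that do not depend on column $j$.

The circuit places the given inputs in column $j$ and labels each row by rule (3) applied to $\sigma y$. It then runs $\mathcal L$ and outputs $1$ if the prediction on the last row is wrong. Once all random choices are fixed, each label is a fixed function of the corresponding $y$. So $\Phi_j$ is a copy of $\mathcal L$ with polynomially many hard-wired bits and extra gates. Its size does not depend on the complexity of the earlier trainers.

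In a given row, different columns are blank independently. By Chernoff's bound, the next block has at least $\varepsilon k/2$ blanks, except with probability $e^{-\varepsilon k/8}$. Lemma 2 therefore gives
$$\mathbb E|a-\bar a|\le4e^{-\rho^2\varepsilon k/64}+e^{-\varepsilon k/8}\le5\cdot2^{-\lambda}.$$

Let $\mathcal S_j$ be the procedure of Lemma 3 for $\Phi_j$ and $\gamma$. Condition on the inputs, on the task, sign and predictor of column $j$, and on the other columns apart from the untossed coins. The row labels are then independent, with the following means.

| Source of labels | Conditional mean |
|---|---|
| Experiment $j$ | $u+a\,\sigma c(x)$ |
| $\Phi_j$ on examples of label mean $\rho\,c(x)$ | $u+\bar a\,\sigma c(x)$ |
| $\Phi_j$ on examples of label mean $\rho\,p(x)$ | $u+\bar a\,\sigma p(x)$ |
| Experiment $j-1$ | $u+a\,\sigma p(x)$ |

Summing total variation distances over the rows and averaging over $\Pi$, both $|H_j-\mathbb EF(c)|$ and $|H_{j-1}-\mathbb EF(p)|$ are at most $\frac52M2^{-\lambda}$. Lemma 3 now yields

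$$H_{j-1}\le H_j+\gamma+5M2^{-\lambda}.\tag{9}$$

If $v_j\le\varepsilon$, we stop. The second inequality of Lemma 3 then shows that $\mathrm{sign}\,p$ has average error at most $\varepsilon/2+\gamma\le\varepsilon$. Otherwise we continue with $j-1$.

**Step 3: the construction stops.** Suppose that $v_j>\varepsilon$ for every $j$. Combining (7), (8) and (9),
$$H_0\le\frac{\varepsilon}{8T}+T\gamma+5TM2^{-\lambda}\le\frac{3\varepsilon}{8T}.$$

By Lemma 9(i), $g$ is balanced. The Poincaré inequality on the cube then gives a coordinate $j$ that is pivotal with probability at least $1/T$. In the last row of experiment $0$, this event depends only on the other columns. Entry $j$ is thus both pivotal and blank with probability at least $\varepsilon/T$.

In that case the label is a fair coin, independent of everything $\mathcal L$ sees. Hence $H_0\ge\varepsilon/(2T)$, a contradiction.

**Step 4: from the prior to every task.** The circuits $\Phi_j$ drawn by $\mathcal S_j$ are independent of the target task, so they can be fixed along with all its other random choices. We have therefore shown that, for every finitely supported $\Pi$, some deterministic circuit of size $s=\mathrm{poly}(n,1/\rho,1/\varepsilon)$ has average error at most $\varepsilon$. The bound $s$ does not depend on $\Pi$. By padding, all these circuits have the same input length, which is at most $s$.

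There are finitely many such circuits. By the minimax theorem, every finite set of tasks admits a mixture of them with error at most $\varepsilon$ on each task in the set. By compactness of the simplex, one mixture works for all of $\mathcal A_n$.

Finally, as in [New91], draw $O(s/\varepsilon^2)$ circuits from this mixture. Hoeffding's inequality and a union bound over the at most $2^s$ inputs show that some draw approximates the mixture's prediction probability within $\varepsilon$ on every input. Running a random circuit from that draw gives a polynomial-size learner with error at most $2\varepsilon$ on every task. Rescaling $\varepsilon$ completes this direction. ∎

### B.3 From Noise Tolerance to Votes

Choose $m_0=O((T/\varepsilon)\log(1/\varepsilon))$ so that, with probability $1-\varepsilon$, every halfspace in $T$ variables consistent with $m_0$ examples of a target halfspace has error at most $\varepsilon$ [BEHW89]. Put $\kappa=\varepsilon/(2Tm_0)$.

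**Relevant members.** Let $y=f(x_1,\dots,x_T)$ and $\mu_j=\mathbb E\,c_j(x_j)$. By independence,
$$\mathbb E[y\mid x_j]=\alpha_j+\beta_jc_j(x_j).$$
A halfspace is monotone or antimonotone in each variable, so $|\beta_j|$ is the probability that member $j$ is pivotal.

Call $j$ *relevant* if $|\beta_j|\ge\kappa$ and $1-|\mu_j|\ge\kappa$. Resampling an irrelevant member changes $f$ with probability $|\beta_j|(1-\mu_j^2)/2\le\kappa$. Resample all irrelevant members and fix the best outcome. This shows that $f$ is $T\kappa$-close to a halfspace of the relevant members.

**Learning one member.** Set $\rho=\kappa/4$, and take a grid of mesh $\zeta\le\kappa/2$ in $[-1,1]^2$. For each grid point $(\hat\alpha,\hat\beta)$ with $|\hat\beta|\ge\kappa/2$, give $x_j$ a new label with mean $\rho(y-\hat\alpha)/\hat\beta\in[-1,1]$. Run the noise-tolerant learner on these examples to obtain a candidate hypothesis.

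If $j$ is relevant, the grid point nearest to $(\alpha_j,\beta_j)$ gives a conditional label mean within $\zeta$ of $\rho\,c_j(x_j)$. Take the learner's error, and then $\zeta$, to be sufficiently small inverse polynomials. With probability at least $1-\varepsilon/(2T)$, some candidate then has error at most $\kappa^2/4$.

For any Boolean candidate $h$ with error $e_h$, we have $\mathrm{Cov}(y,h)=\beta_j\mathrm{Cov}(c_j,h)$ and
$$\mathrm{Var}(c_j)-\mathrm{Cov}(c_j,h)=2\,\mathbb E\big[|c_j-\mu_j|\,\mathbf 1\{h\ne c_j\}\big]\in[2\kappa e_h,\,4e_h].$$
Estimate each $|\mathrm{Cov}(y,h)|$ to accuracy $\kappa^3/2$, with total failure probability $\varepsilon/(2T)$. Let $h_j$ maximize the estimate. Then $|\mathrm{Cov}(c_j,h_j)|\ge\mathrm{Var}(c_j)-2\kappa^2$, so one of $\pm h_j$ has error at most $\kappa$.

**Fitting the weights.** Run this procedure for every $j$. With probability at least $1-\varepsilon$, the target is $2T\kappa$-close to a halfspace of $h_1(x_1),\dots,h_T(x_T)$. A fresh sample of size $m_0$ agrees with that halfspace except with probability $2T\kappa m_0=\varepsilon$. Linear programming finds a consistent halfspace, and the overall error is at most $5\varepsilon$. This reduction uses no advice. ∎

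## Appendix C. Proofs for Noisy Parities

### C.1 The Reduction

**Proof of Lemma 7.** Let $M=m+1$. Draw independent uniform sets $I_j\subseteq[n]$ and signs $\sigma_j$, and put $b_j=\sigma_j\chi_{I_j}(x_j)$. In each example, $b$ is uniformly distributed.

Let $H_j$ be the learner's error when its $m$ training labels and its test label are drawn independently with mean $u_j(b_1,\dots,b_j)$. Then
$$H_0=\tfrac12,\qquad H_T\le\tfrac12-\gamma+M\delta/2.$$

Given $M$ examples $(x,y)$, run the following test. Choose $j\in[T]$ uniformly and use the given inputs as $x_j$. Generate the other inputs, the sets $I_1,\dots,I_{j-1}$ and the signs $\sigma_1,\dots,\sigma_j$. Label each row by rule (3) with $u=u_{j-1}$ and $a=a_j$, applied to $\sigma_jy$. Accept if the learner errs on the last row.

If the given labels are independent fair coins, the acceptance probability given $j$ is exactly $H_{j-1}$. If they are $\rho$-noisy labels of a uniformly random parity, it is within $M\delta/2$ of $H_j$. Averaging over $j$, the first probability exceeds the second by at least
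$$\frac{\gamma-M\delta/2}{T}-\frac{M\delta}{2}\ge\frac{\gamma}{2T}.$$

It remains to pass from testing to recovery, which is standard (cf. [BFKL93]). Before each run, multiply the labels by $\chi_J(x)$ for a fresh uniform $J\subseteq[n]$. This makes any fixed secret uniform and preserves random labels.

To decide whether $i\in I$, first resample coordinate $i$ of every input. The examples keep their law if $i\notin I$, and the labels become independent fair coins if $i\in I$. Estimate the acceptance probability from $O((T/\gamma)^2\log(2n))$ runs, and compare it with an estimate on self-generated random labels. With probability at least $2/3$, this identifies all $n$ coordinates correctly. ∎

### C.2 Construction of Gradual Functions

**Proof of Proposition 8(a).** Take $u_j=\mathbb E[g_{\lambda,k}\mid b_1,\dots,b_j]$. Then $u_T=g_{\lambda,k}$, and $u_0=0$ by Lemma 9(i). Dynamic programming over the states in Lemma 9(iii) computes each $u_j$ exactly in polynomial time.

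For $j\le T-k$, apply Lemma 2 to the $k$ bits of the next block. For every prefix, this gives
$$|a_j|-\rho(1-|u_{j-1}|)\le4e^{-\lambda}\le(2k+1)2^{-\lambda}.$$
For $j>T-k$, Lemma 9(ii) shows that $a_j=0$ except with probability $(2k+1)2^{-\lambda}$, and $|a_j|\le1$ always. ∎

**Proof of Proposition 8(b).** Let $T=rt$ and $\rho=1-2^{1-t}$. Start from $u_0=0$ and read $b_1,b_2,\dots$ in order, using $a_j=\rho(1-|u_{j-1}|)$. This keeps $u_j$ in $[-1,1]$.

Call step $j$ *outward* if $b_j=\mathrm{sign}(u_{j-1})$. An outward step multiplies $1-|u|$ by $2^{1-t}$, and any other step multiplies it by at most $2$. Stop after $r$ outward steps or $T$ steps in total, whichever comes first. Set all later $a_j$ to zero, and let $g=\mathrm{sign}(u_T)$. The second condition of Definition 3 then holds with zero error.

This rule defines a decision tree. A leaf is determined by its set of outward steps, so there are at most $\sum_{i\le r}\binom Ti\le(et)^r$ leaves.

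A leaf at depth $d$ contributes $2^{-d}(1-|u_T|)$ to $\mathbb E|u_T-g|$. If it has $r$ outward steps, this is at most
$$2^{-d}\cdot2^{(1-t)r}\cdot2^{d-r}=2^{-rt}.$$
Otherwise $d=rt$, and the same bound holds. Summing over the leaves proves the claim. ∎

### C.3 Proofs of the Main Statements

We use the following consequence of the reduction from adversarial to random noise in [FGKP09].

**Fact.** *Suppose LPN can be solved in time $\mathrm{poly}(n,1/\rho)$. Given uniform examples of $f:\{0,1\}^N\to\{\pm1\}$ with $\max_I|\hat f(I)|\ge\theta$, one can find a set $I$ with $|\hat f(I)|\ge\theta/2$, with probability $1-\delta$, in time $\mathrm{poly}(N,1/\theta,1/\delta)$.*

**Proof of Theorem 4.** Appendix B.3 shows that (a) implies (c).

To see that (a) implies (b), let $f=\mathrm{sign}(P)$, where $P$ has at most $s$ terms. As observed by Bruck [Bru90],
$$\max_I|\hat P(I)|\le\mathbb E|P|=\mathbb E[fP]\le s\,\max_I|\hat P(I)|\,\max_I|\hat f(I)|.$$
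So $f$ has a Fourier coefficient of magnitude at least $1/s$. Apply the Fact with $\theta=1/s$ and estimate the sign of the returned coefficient, with total failure probability at most $1/(8s)$. The resulting signed parity gives advantage at least $1/(8s)$.

Conversely, assume (b) or (c). Let $k$ be the least odd integer with $k\ge32\lambda/\rho^2$. For $g=g_{\lambda,k}$, the targets in Lemma 7 are votes of parities, and also $T$-term PTFs on $N=nT$ variables.

The learner's time and inverse advantage are therefore polynomial in $n,\lambda,1/\rho$. By Proposition 8(a) we may take $\delta=(2k+1)2^{-\lambda}$. Some $\lambda=O(\log(n/\rho))$ then satisfies $2T(m+1)\delta\le\gamma$, and Lemma 7 gives (a). ∎

**Proof of Corollary 5.** For (i), use the same targets and present the input in the order $x_T,\dots,x_1$. An automaton can store its position, the running parity of the current $x_j$, and the integer from Lemma 9(iii). This takes $O(kN)$ states.

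A parity $\chi_I(x)$ is also a piecewise linear function of $\sum_{i\in I}x_i$ with $O(n)$ pieces. Each target is thus the sign of a one-hidden-layer ReLU network with $O(N)$ units and weights of polynomial bit length. In both cases Lemma 7 applies as above.

For (ii), take $\lambda=\lceil n^\alpha\rceil$. Then $s=T=\Theta(\lambda^2)$ and $N=\mathrm{poly}(s)$. A learner with time and inverse advantage $2^{o(\sqrt s)}=2^{o(\lambda)}$ satisfies the condition of Lemma 7 for large $n$. It would therefore solve LPN in time $2^{o(n^\alpha)}$. ∎

**Proof of Theorem 6.** Apply Lemma 7 to the tree of Proposition 8(b). Its parameter $\rho=1-2^{1-t}$ corresponds to noise rate $2^{-t}$. The targets are parity decision trees on $N=nrt$ variables with at most $L=(et)^r$ leaves.

The assumption on $t$ gives $\delta\le L^{-(2C+1)}$. We also have $m+1\le2(NL)^C$ and $\gamma=(NL)^{-C}$. The condition of Lemma 7 therefore holds once
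$$4rt\,(nrt)^{2C}\le(et)^r.$$
This is true for some $r=O(\log n)$. Then $L=\mathrm{poly}(n)$, and the resulting algorithm for LPN runs in polynomial time. ∎
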